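# On the price of a Hessian in convex optimization with singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a gradient costs 1 and a Hessian costs $c>0$. We ask how cheaply a deterministic method, started near a solution, can reach high accuracy. The Hessian is assumed to be Lipschitz continuous and to have rank $r\ge7$ at the solution, and a local error bound replaces nonsingularity. For monotone equations we find the best constant in the cost $\log\log(1/\varepsilon)$ for every $c$. A Newton method with a frozen matrix is optimal up to a break-even price $c_r=r-(1+o(1))r/\log r$, a secant method is optimal beyond it, and no combination does better. For convex minimization the same constant is exact when $c\le c_{r-1}$, and is correct within a factor $r/(r-1)$ otherwise. For $c<c_{r-1}$, the optimal number of gradients per Hessian is a devil's staircase in $c$, and for uncountably many prices no periodic pattern of evaluations is optimal.

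*MSC:* 65K05, 65H10, 90C30

*Keywords:* Convex optimization; Newton method; Local error bound; Efficiency; Lower bound

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
for a convex $C^2$ function $f$ with gradient $g$, Hessian $G$ and a nonempty set $X$ of minimizers. All norms are 2-norms. Problem (1.1) amounts to
$$g(x)=0, \tag{1.2}$$
and we also consider (1.2) for a monotone $C^1$ map $g$ that need not be a gradient. We keep the words gradient and Hessian for $g$ and its Jacobian $G$.

Li et al. [2] showed that a regularized Newton method converges quadratically under a local error bound, even if $G$ is singular on $X$. Following Fan [3], Zhou and Chen [1] added a second step with the same matrix. They obtained cubic convergence from one Hessian and two gradients per iteration, and so used a gradient in place of a second Hessian. This raises the question of the exchange rate. If a Hessian costs $c$ gradients, how often should it be evaluated, and at what price is it no longer worth evaluating?

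We use the following setting.

**Assumption 1.** On the ball of radius $\rho$ about some $x^*\in X$,
$$\|G(x)\|\le L,\qquad \|G(x)-G(y)\|\le L\|x-y\|,\qquad \|g(x)\|\ge\kappa\,\mathrm{dist}(x,X),$$
where $L,\kappa,\rho>0$.

Fix $n\ge r\ge1$. Let $\mathcal C$ and $\mathcal M$ be the classes of convex problems and of monotone equations that satisfy Assumption 1 with $\operatorname{rank}G(x^*)=r$.

A *method* is a deterministic rule that starts from a point $x_1$ and makes a sequence of calls. Each call asks at some point either for $g$, at cost 1, or for $G$, at cost $c$. In $\mathcal C$ a gradient call also returns $f$. The point and the type of a call may depend on all earlier answers, and arithmetic is free. Let $\zeta_t$ be the method's estimate before call $t$, and let $M_t$ and $N_t$ count the gradient and Hessian calls made until then.

The method *has efficiency* $\eta$ if, for all $L,\kappa,\rho$, there is $\delta>0$ such that
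$$\liminf_{t\to\infty}\frac{\log\log(1/\mathrm{dist}(\zeta_t,X))}{M_t+cN_t}\ge\eta$$
for all problems in the class with these constants and all $x_1$ with $\|x_1-x^*\|\le\delta$. Accuracy $\varepsilon$ then costs at most $(\eta^{-1}+o(1))\log\log(1/\varepsilon)$. We write $\Gamma_{\mathcal C}$ and $\Gamma_{\mathcal M}$ for the suprema of the efficiencies. The cubic rate in [1] corresponds to $\eta=(\log3)/(2+c)$.

Two quantities enter the answer. The first is $\sigma_r=\log\tau_r$, where $\tau_r>1$ solves $\tau^{r+1}=\tau^r+1$. For the second, take $\alpha\ge1$ and put
$$m_k=\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor, \tag{1.3}$$
$$h_0=0,\quad h_1=1,\quad h_{k+1}=(m_k+2)h_k-2h_{k-1}, \tag{1.4}$$
$$\Lambda(\alpha)=\lim_{k\to\infty}\frac{\log h_k}{k},\qquad \gamma(c)=\max_{\alpha\ge1}\frac{\Lambda(\alpha)}{\alpha+c}. \tag{1.5}$$
Our main result is that, for all $r\ge7$ and $c>0$,
$$\Gamma_{\mathcal M}=\max\{\gamma(c),\sigma_r\}\le\Gamma_{\mathcal C}\le\max\{\gamma(c),\sigma_{r-1}\}. \tag{1.6}$$
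The break-even price $c_r$ is defined by $\gamma(c_r)=\sigma_r$. It depends on the rank and not on $n$, and it equals $r-(1+o(1))r/\log r$. The maximizer $\alpha(c)$ in (1.5) is continuous, has a plateau at every rational value above 1, and is rational for almost every $c$.

Several ingredients are classical. Freezing the matrix for $m$ steps gives order $m+1$ [4], and Brent [5] optimized $m$ within such families. Evaluating the derivative at a predicted point goes back to King [6] and Werner [7]. The order $\tau_r$ is that of multivariate secant methods [8, 9], whose optimality was studied by Jankowska [10].

Known lower bounds address other questions. Brent et al. [11] treat scalar equations with memory, and we use their idea of moving the root without changing the answers already given. The bound of order $\log\log(1/\varepsilon)$ in [12] holds in high dimension and does not price the two oracles separately. The recent sharp bounds in [13, 14] concern methods without memory. The work on lazy Hessians in [15, 16] concerns periodic schedules and mainly global complexity. We know of no earlier result that gives the best constant when the price and the dimension are both fixed.

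The sequences (1.3) are known to be extremal in other problems [17, 18], and Morris and Sidorov [19] proved staircase theorems for certain pairs of matrices. Our concavity argument is modelled on Hajek's [17].

The results are local, and they are specific to Lipschitz Hessians. For smoother problems and small $c$, the order $1+\sqrt2$ of [6, 7] exceeds our bound. For convex problems with $c>c_{r-1}$ we do not close the gap in (1.6).

Section 2 describes two algorithms and Section 3 analyses them. Section 4 gives a lower bound for every sequence of calls. In Section 5 we optimize over these sequences and prove (1.6).

## 2. The algorithms

The singularity can be removed with a single Hessian. For $C^2$ objectives the error bound is known to make $X$ a manifold [20]. In our setting $X$ is locally affine. Below, "close enough" and all constants depend only on $L,\kappa,\rho$ and $r$.

**Lemma 2.1.** *Let Assumption 1 hold, and let $x_1\notin X$ be close enough to $x^*$. Then exactly $r$ singular values of $G(x_1)$ exceed $\|g(x_1)\|^{1/2}$. Let the columns of $U$ be the corresponding right singular vectors, and put*
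$$\tilde g(v)=U^Tg(x_1+Uv),\qquad \tilde G(v)=U^TG(x_1+Uv)U.$$
*Then there is $v^*\in R^r$ with*
$$x_1+Uv^*\in X,\qquad \|v^*\|\le2\,\mathrm{dist}(x_1,X),\qquad \|\tilde G(v^*)^{-1}\|\le2/\kappa .$$

**Proof.** The set $X$ is closed and convex. Let $\bar x\in X$ lie in the open ball of Assumption 1, and put $\mathcal N=\ker G(\bar x)$. Since $g$ vanishes along segments in $X$, we have $X\subset\bar x+\mathcal N$.

For $u\in\mathcal N$ the error bound gives $\mathrm{dist}(\bar x+tu,X)=O(t^2)$. So no nonzero $u\in\mathcal N$ is an outer normal of $X$ at $\bar x$, and $X$ contains a neighbourhood of $\bar x$ in $\bar x+\mathcal N$. Thus $\bar x+\mathcal N$ is the affine hull of $X$, and $\mathcal N$ does not depend on $\bar x$. By connectedness, $X$ coincides with $x^*+\mathcal N$ in the open ball.

For $u\perp\mathcal N$ the error bound now gives $\|G(\bar x)u\|\ge\kappa\|u\|$. Monotonicity gives $G(\bar x)+G(\bar x)^T\succeq0$, so $\ker G(\bar x)^T=\mathcal N$. Hence $G(\bar x)=PG(\bar x)P$, where $P$ is the projector onto $\mathcal N^\perp$.

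Let $\bar x$ be the projection of $x_1$ onto $X$, and let $d=\|x_1-\bar x\|\le\|g(x_1)\|/\kappa$. Then $r$ singular values of $G(x_1)$ are at least $\kappa-Ld$, and the others are at most $Ld$. This proves the first claim.

For $u\in\mathcal N$ we have $(\kappa-Ld)\|U^Tu\|\le\|G(x_1)u\|\le Ld\|u\|$. So $PU:R^r\to\mathcal N^\perp$ has singular values $1-O(d)$. Define $v^*$ by $PUv^*=\bar x-x_1$. The remaining claims follow, because $\tilde G(v^*)=(PU)^TG(x_1+Uv^*)PU$. □

Both algorithms first evaluate $g(x_1)$, stop if it vanishes, and otherwise evaluate $G(x_1)$ and form $U$. They then work with $\tilde g$, and a point $v$ stands for $x_1+Uv$.

**Algorithm 2.1** (*Frozen Newton algorithm*).

*Step 1.* Choose $\alpha\ge1$ and define $m_k$ by (1.3). Set $v_1=z_1=0$ and $k:=1$.

*Step 2.* Factorize $A_k=\tilde G(z_k)$. Starting from $y_0=v_k$, compute
$$y_{l+1}=y_l-A_k^{-1}\tilde g(y_l),\qquad l=0,\dots,m_k .$$

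*Step 3.* Set $v_{k+1}=y_{m_k}$, $z_{k+1}=y_{m_k+1}$ and $k:=k+1$. Go to Step 2.

The value $\tilde g(y_0)$ is already known, so iteration $k$ needs one Hessian and $m_k$ gradients. The estimate is the latest $z_k$.

**Algorithm 2.2** (*Secant algorithm, cf. [9]*).

*Step 1.* Set $q=\|g(x_1)\|^{1/(r+3)}$. Let $\beta_t=t$ for $t\le r+1$ and $\beta_{t+1}=\beta_t+\beta_{t-r}$ for $t\ge r+1$. Put $\delta_t=q^{1+\beta_t}$. Set $\hat v_1=\dots=\hat v_{r+1}=0$ and $t:=1$.

*Step 2.* Evaluate $\tilde g$ at $v_t=\hat v_t+\delta_te_t$, where the coordinate vectors $e_t$ are indexed modulo $r$.

*Step 3.* If $t\ge r+1$, determine $A_t$ from
$$A_t(v_{t-i}-v_t)=\tilde g(v_{t-i})-\tilde g(v_t),\qquad i=1,\dots,r,$$
and set $\hat v_{t+1}=v_t-A_t^{-1}\tilde g(v_t)$. Set $t:=t+1$ and go to Step 2.

## 3. Local convergence

Define the linear maps
$$W_m(a,h)=\big(2a+(m-1)h,\ 2a+mh\big)\quad(m\ge1),\qquad W_0(a,h)=(a,2a). \tag{3.1}$$
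They have nonnegative coefficients and preserve the cone $a\le h\le2a$. Let $(a_1,h_1)=(1,1)$ and $(a_{k+1},h_{k+1})=W_{m_k}(a_k,h_k)$ with all $m_k\ge1$. Then $a_k=h_k-h_{k-1}$, so $h_k$ satisfies (1.4).

**Theorem 3.1.** *Let Assumption 1 hold, and let $x_1$ be close enough to $x^*$. Then Algorithm 2.1 is well defined and $\|z_k-v^*\|=O(2^{-h_k})$.*

**Proof.** Put $\varepsilon(y)=K\|y-v^*\|$ with a large constant $K$. We have
$$y-\tilde G(z)^{-1}\tilde g(y)-v^*=\tilde G(z)^{-1}\int_0^1\big(\tilde G(z)-\tilde G(v^*+s(y-v^*))\big)\,ds\,(y-v^*).$$
By Lemma 2.1, whenever $\varepsilon(y),\varepsilon(z)\le1$ this gives
$$\varepsilon\big(y-\tilde G(z)^{-1}\tilde g(y)\big)\le\varepsilon(y)\max\{\varepsilon(y),\varepsilon(z)\}.$$
Suppose that $\varepsilon(v_k)\le2^{-a_k}$ and $\varepsilon(z_k)\le2^{-h_k}$, which holds for $k=1$. Since $a_k\le h_k\le2a_k$, we obtain $\varepsilon(y_l)\le2^{-2a_k-(l-1)h_k}$ for $l\ge1$. By (3.1), the two bounds hold for $k+1$. □

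For $\alpha=2$, the evaluation counts of [1] thus give R-order $2+\sqrt2$.

**Theorem 3.2.** *Let Assumption 1 hold, and let $x_1$ be close enough to $x^*$. Then Algorithm 2.2 is well defined and $\|\hat v_t-v^*\|=O(q^{\beta_t})$, where $q<1$ and $\beta_t\ge\tau_r^{\,t-r-1}$.*

**Proof.** We show that $\|\hat v_t-v^*\|\le Kq\delta_t$ for a constant $K\ge2/\kappa$. Lemma 2.1 gives this for $t\le r+1$.

Suppose it holds up to some $t\ge r+1$, and let $Kq$ and $q$ be small. Then $\|v_s-v^*\|\le2\delta_s$ for $s\le t$. Since $\delta_{s+1}\le q\delta_s$,
$$(v_{t-i}-v_t)/\delta_{t-i}=e_{t-i}+O(Kq+q),\qquad i=1,\dots,r.$$
The matrix with these columns is close to a permutation matrix. Moreover,
$$\|(A_t-\tilde G(v^*))(v_{t-i}-v_t)\|\le2L\delta_{t-i}\|v_{t-i}-v_t\| .$$
Hence $\|A_t-\tilde G(v^*)\|=O(\delta_{t-r})$, and
$$\|\hat v_{t+1}-v^*\|\le C\delta_t\delta_{t-r}=Cq\delta_{t+1},$$
with $C$ independent of $K$. Taking $K\ge C$ completes the induction. The bound on $\beta_t$ follows from its recursion. □

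## 4. Lower bound

In this section $w=r$ for the class $\mathcal M$, and $w=r-1\ge1$ for the class $\mathcal C$.

Given a sequence of calls, let $i=i(t)$ and $j=j(t)$ be the indices of the last gradient call and the last Hessian call before call $t$. We use the index 0 if there is no such call. Put
$$k=k(t)=\begin{cases} i,&\text{if } t=1 \text{ or call } t-1 \text{ is a Hessian call},\\ \max\{j,\,t-1-w\},&\text{otherwise},\end{cases}$$
and define
$$b_0=1,\qquad b_t=b_{i(t)}+b_{k(t)}. \tag{4.1}$$
Both $i(t)$ and $k(t)$ are nondecreasing.

**Theorem 4.1.** *For every method and every $\delta>0$ there are $\theta\in(0,1)$ and a problem in the class with the following properties. It satisfies Assumption 1 with $L=2$, $\kappa=1/2$, $\rho=1$ and $\|x^*\|\le\delta$. The run from $x_1=0$ satisfies*
$$\mathrm{dist}(\zeta_t,X)\ge\tfrac15\,\theta^{\,t^2b_t}\qquad\text{for all } t,$$
*where $b_t$ is computed from the calls of this run.*

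**Proof.** We may assume that $n=r$, since we can append variables on which the problem does not depend. Take a small $\theta\le\min\{\delta/3,1/41\}$ and set
$$s_0=1,\qquad s_t=\theta^ts_{i(t)}s_{k(t)}.$$
By induction, $s_t\le\theta s_{t-1}$ and $s_t\ge\theta^{t^2b_t}$.

Starting from $g_0(x)=x$, we construct maps $g_t=g_{t-1}+\psi_t$ with $\|g_t'-I\|\le1/3$. Let $p_t$ be the unique zero of $g_t$. Call $t$, made at a point $\xi_t$, is answered according to $g_t$, and $\psi_t$ will not change any earlier answer. For the class $\mathcal C$ we take $\psi_t=\nabla\phi_t$ and add $\phi_t$ to the objective, starting from $\|x\|^2/2$.

If call $t$ is a gradient call, let $S_t$ be the affine hull of the points $\xi_l$ with $k(t+1)<l\le t$. There are at most $w$ of them, and all belong to gradient calls.

*Choice of $p_t$.* Choose a unit vector $u$ orthogonal to the directions of $S_t$, if $S_t$ is defined. For the class $\mathcal C$, let $u$ also be orthogonal to the directions of $S_{t-1}$, if that is defined. At most $r$ points are involved in either class, so $u$ exists.

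The curve $p(\lambda)=g_{t-1}^{-1}(\lambda u)$ satisfies $\|p'\|\le2$ and $u^Tp'\ge1/2$. As $\lambda$ runs through $[-s_t,s_t]$, the number $u^Tp(\lambda)$ therefore covers a closed interval of length at least $s_t$. So we can choose $\lambda$ such that $p_t=p(\lambda)$ satisfies
$$|u^T(p_t-\xi_t)|\ge s_t/4,\qquad |u^T(p_t-\zeta_t)|\ge s_t/4.$$
We have $\|p_t-p_{t-1}\|\le2s_t$, so all later moves total at most $s_t/20$. Consequently, for every $t'\ge t$,
$$\|p_{t'}-\xi_t\|,\quad \|p_{t'}-\zeta_t\|,\quad \mathrm{dist}(p_{t'},S_t)\ \ge\ s_t/5, \tag{4.2}$$
the last bound applying when $S_t$ is defined.

*Choice of $\psi_t$.* We need $\psi_t(p_t)=-\lambda u$. Fix a smooth function $\chi$ that equals 1 for $\|x\|\le1/2$ and 0 for $\|x\|\ge1$. Put $\chi_R(x)=\chi((x-p_t)/R)$. Below, $C$ denotes constants depending only on $\chi$.

Case (i). $t=1$, or call $t-1$ is a Hessian call. By (4.2), all earlier gradient points are at distance at least $s_i/5$ from $p_t$. Among the $t$ radii $R=2^{-l}s_i/5$ with $0\le l<t$, choose one for which the annulus $R/2<\|x-p_t\|<R$ contains no earlier point. Put
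$$\phi_t(x)=-\lambda\chi_R(x)\,u^T(x-p_t),\qquad \psi_t=\nabla\phi_t. \tag{4.3}$$
Then $\phi_t$ and $\psi_t$ vanish at all earlier gradient points, and $\psi_t'$ vanishes at all earlier points. Since $s_t=\theta^ts_i^2$,
$$\|\psi_t''\|\le Cs_t/R^2\le C(4\theta)^t .$$

Case (ii). Call $t-1$ is a gradient call. Put $R=s_k/5$. By (4.2), the points $\xi_l$ with $l\le k$ are at distance at least $R$ from $p_t$. The other earlier points are gradient points in $S_{t-1}$. Let $y$ be the projection of $p_t$ onto $S_{t-1}$ and let $v=p_t-y$. Then $\|v\|\ge s_{t-1}/5$.

If $\|v\|\ge R$, no earlier point is closer to $p_t$ than $R$. We then use (4.3), and $\|\psi_t''\|\le Cs_t/R^2\le C\theta^t$.

If $\|v\|<R$, choose a matrix $E$ that annihilates the directions of $S_{t-1}$ and satisfies
$$Ev=-\lambda u,\qquad \|E\|=|\lambda|/\|v\|\le5\theta^ts_k .$$

- For $\mathcal M$, take $E=-\lambda uv^T/\|v\|^2$ and $\psi_t(x)=\chi_R(x)E(x-y)$.
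- For $\mathcal C$, both $u$ and $v$ lie in the orthogonal complement of those directions. We can then take $E$ symmetric, equal on this complement to a multiple of a reflection or of the identity. Put $\phi_t(x)=\frac12\chi_R(x)(x-y)^TE(x-y)$.

In both classes the perturbation vanishes on $S_{t-1}$, so the earlier answers are unchanged. Also $\|\psi_t''\|\le C\|E\|/R\le C\theta^t$.

*Passage to the limit.* Each perturbation is supported in a ball of radius at most 1, so its lower derivatives obey the same bounds. For small $\theta$ we have $\sum_tC(4\theta)^t\le1/3$, which justifies $\|g_t'-I\|\le1/3$.

Thus $g_t$ converges in $C^2$ to a map $g$ with $\|G-I\|\le1/3$ and a 1-Lipschitz Jacobian. For the class $\mathcal C$, the objectives converge to a strongly convex $f$ with gradient $g$. The zero of $g$ is $x^*=\lim p_t$, and $\|x^*\|\le3\theta$. The limit problem returns all the answers given, so (4.2) proves the theorem. □

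## 5. Optimal efficiency

We first optimize over schedules that follow the maps (3.1). We then show that long runs of gradients gain nothing beyond the secant rate.

### 5.1. Frozen Newton steps

For $\mathbf m=(m_1,\dots,m_N)$ with real entries $m_k\ge1$, let $D(\mathbf m)=h_{N+1}$ be given by (1.4). This is the determinant of the tridiagonal matrix $J$ with diagonal entries $m_k+2$ and off-diagonal entries $-\sqrt2$. Since $h_k/2\le a_k\le h_k$, concatenation satisfies
$$\tfrac12D(\mathbf m)D(\mathbf m')\le D(\mathbf m\mathbf m')\le D(\mathbf m)D(\mathbf m'). \tag{5.1}$$
The ratios $\nu_k=h_{k+1}/h_k$ satisfy
$$\nu_k=m_k+2-2/\nu_{k-1}\quad(k\ge2),\qquad m_k+1\le\nu_k\le m_k+2. \tag{5.2}$$
Reversing $\mathbf m$ does not change $D$, so appending an entry at either end at least doubles $D$.

We need the following fact about L-convex functions [21, Section 7.7]. Let $\mathcal U\subset Z^{T+1}$ be closed under coordinatewise maximum, minimum and addition of $\pm\mathbf 1$. Let $F:\mathcal U\to R$ satisfy $F(u+\mathbf 1)=F(u)$ and
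$$F(u\vee v)+F(u\wedge v)\ge F(u)+F(v). \tag{5.3}$$
Then $\bar F(u)=\int_0^1F(\lfloor u+\beta\mathbf 1\rfloor)\,d\beta$ is a concave extension of $F$ to the convex hull of $\mathcal U$.

**Lemma 5.1.** *The limit $\Lambda(\alpha)$ in (1.5) exists for all $\alpha\ge1$, and the following hold.*

(i) *$\Lambda$ is continuous and strictly concave, and it has a corner at every rational $\alpha>1$.*

(ii) *If $\mathbf m$ consists of $N$ positive integers with mean $\alpha$, then $D(\mathbf m)\le2e^{N\Lambda(\alpha)}$.*

(iii) *The supergradients of $\Lambda$ at irrational points form a set of measure zero.*

**Proof.** Let $\mathcal U=\{u\in Z^{T+1}:u_k-u_{k-1}\ge1,\ 1\le k\le T\}$, and put
$$F(u)=\log D(u_1-u_0,\dots,u_T-u_{T-1}),\qquad \Lambda_T(\alpha)=\bar F(0,\alpha,\dots,T\alpha).$$
The function $\Lambda_T$ is continuous. It is affine between consecutive fractions with denominators at most $T$, because there the integer parts of $0,\alpha,\dots,T\alpha$ and the order of their fractional parts do not change.

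Let $\varphi_T(\beta)$ be the value of $\log\nu_T$ for the sequence $\lfloor k\alpha+\beta\rfloor-\lfloor(k-1)\alpha+\beta\rfloor$. It is a 1-periodic step function, and its mean is $\ell_T=\Lambda_T-\Lambda_{T-1}$.

The recursion (5.2) contracts by a factor $1/2$. So changing or deleting all but the last $T$ entries changes the logarithm of the final ratio by at most $2^{-T}$. A shift of the sequence only translates $\beta$. Hence $\ell_T$ converges to a continuous function $\Lambda$, with
$$|\ell_T-\Lambda|\le2^{-T},\qquad \Lambda_T/T\to\Lambda. \tag{5.4}$$
For the sequence (1.3) and $k\ge T$, the number $\log\nu_k$ is within $2^{-T}$ of $\varphi_T((k-T)\alpha)$. The averages of these values tend to $\ell_T$.- For irrational $\alpha$, this is equidistribution.
- For $\alpha=p/q$ in lowest terms, it holds because $\varphi_T$ is constant on each interval $[l/q,(l+1)/q)$.

So $\Lambda$ is the limit in (1.5).

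(i) Regard $F$ as a smooth function on the convex hull of $\mathcal U$. For $k\le l$, the cofactor formula gives
$$\frac{\partial^2\log D}{\partial m_k\partial m_l}=-\big((J^{-1})_{kl}\big)^2=-P_kQ_l,$$
where
$$P_k=2^{-k}D(m_1,\dots,m_{k-1})^2,\qquad Q_l=2^l\,\frac{D(m_{l+1},\dots,m_T)^2}{D(\mathbf m)^2}.$$
Put $P_0=Q_{T+1}=0$. The doubling property gives $P_{k+1}\ge2P_k$ and $Q_l\ge2Q_{l+1}$. For $0\le i<j\le T$, it follows from (5.1), (5.2) and $m+2\le3^m$ that
$$\frac{\partial^2F}{\partial u_i\partial u_j}=(P_{i+1}-P_i)(Q_j-Q_{j+1})\ge\frac{P_{i+1}Q_j}{4}\ge\frac{1}{4D(m_{i+1},\dots,m_j)^2}\ge\frac{9^{-(u_j-u_i)}}{4}.$$

Let $\omega(x)=9^{-x}/20$ and fix an integer $q\ge1$. Since $(\log9)^2<5$, both $F$ and
$$F(u)+\sum_{i=0}^{T-q}\omega(u_{i+q}-u_i)$$
have nonnegative mixed derivatives. Integrating over the parallelogram with vertices $u\wedge v$, $u$, $u\vee v$, $v$ shows that both satisfy (5.3).

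Let $\bar\omega$ be the piecewise linear interpolant of $\omega$ at the integers. By the quoted fact and (5.4), both $\Lambda(\alpha)$ and $\Lambda(\alpha)+\bar\omega(q\alpha)$ are concave. The function $\bar\omega$ has a convex corner at every integer. So $\Lambda$ has a concave corner at every $p/q>1$. These points are dense, and strict concavity follows.

(ii) Extend $\mathbf m$ periodically and take $T=lN$. Consider the $N$ windows of length $T$ that start in the first period. Their vectors of partial sums have average $(0,\alpha,\dots,T\alpha)$. Each window contains $l-1$ consecutive copies of $\mathbf m$. Concavity of $\bar F$ and (5.1) give
$$(l-1)\log(D(\mathbf m)/2)\le\Lambda_{lN}(\alpha).$$
Divide by $l$ and let $l\to\infty$.

(iii) Fix a bounded interval. Remove from it the points within $2^{-T/2}$ of a fraction with denominator at most $T$. There remain $O(T^2)$ intervals. By (5.4), all supergradients on any one of them are within $2^{1-T/2}$ of the slope of $\ell_T$ there. So they lie in a set of measure $O(T^22^{-T/2})$.

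An irrational point remains for infinitely many $T$. Otherwise its approximating fractions for large $T$ and $T+1$ would differ by less than $1/(T(T+1))$. They would then coincide, and the point would be rational. The Borel–Cantelli lemma now gives (iii). □

For integers $m\ge1$, (1.4) gives
$$\Lambda(m)=\log\frac{m+2+\sqrt{(m+2)^2-8}}{2}\ge\log(m+1).$$
From (5.2) and from $a_{k+1}\le2m_ka_k\le2^{m_k}a_k$ we also get
$$\Lambda(\alpha)\le\log(\alpha+2),\qquad \Lambda(\alpha)\le\alpha\log2 .$$
So the maximum in (1.5) exists, and $\gamma$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,\log2)$. Its inverse is
$$\gamma^{-1}(\eta)=\frac1\eta\max_{\alpha\ge1}\big(\Lambda(\alpha)-\eta\alpha\big). \tag{5.5}$$
By strict concavity, the maximizer $\alpha(c)$ is unique, continuous and nondecreasing in $c$.

**Lemma 5.2.** *Let $m_1,\dots,m_N$ be nonnegative integers with sum $M$. Then the second component of $W_{m_N}\cdots W_{m_1}(1,1)$ is at most $4e^{\gamma(c)(M+cN)}$.*

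**Proof.** For $m\ge1$, (3.1) gives the componentwise inequality
$$W_mW_0(a,h)=(2ma,\,2(m+1)a)\le W_{m-1}W_1(a,h).$$
So we may replace consecutive entries $(0,m)$ by $(1,m-1)$. This preserves $M$ and $N$ and decreases $\sum km_k$. After finitely many replacements all zeros stand at the end, where together they contribute a factor of at most 2. Apply Lemma 5.1(ii) and (1.5) to the positive entries. □

### 5.2. Long runs of gradients

Divide a sequence of calls into *rounds*, each consisting of $m\ge0$ gradient calls followed by one Hessian call. The *state* before a round is the pair $(a,h)$ of values $b_t$ at the last gradient call and the last Hessian call. Initially it is $(1,1)$. By (4.1), the values of $b_t$ within the round are
$$y_1=2a,\qquad y_{l+1}=y_l+h\ \ (l\le w),\qquad y_{l+1}=y_l+y_{l-w}\ \ (l>w). \tag{5.6}$$
The new state is $W_m(a,h)$ if $m\le w$, and $(y_m,y_{m+1})$ if $m>w$. In all cases $a\le h\le2a$ is preserved.

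For $m>w$ a method can combine the Hessian with secant information. The next lemma shows that such a round is dominated by a short round together with pure secant growth.

**Lemma 5.3.** *Let $w\ge6$, $m>w$ and $0<a\le h\le2a$. Then there is $m'\in\{1,\dots,w\}$ with*
$$(y_m,y_{m+1})\le\tau_w^{\,m-m'}\,W_{m'}(a,h).$$

**Proof.** Put $\tau=\tau_w$ and $\mu=\tau^w=1/(\tau-1)$. Since $w=\log\mu/\log(1+1/\mu)$,
$$\mu\log\mu\le w\le(\mu+\tfrac12)\log\mu .$$
As $4.4\log3.9<6$, we have $\mu>3.9$. The functions $\mu\log\mu-\mu-1$ and $\mu^2+\mu-6-(2\mu+1)\log\mu$ are positive at $3.9$ and increase beyond it. Therefore
$$\mu+1\le w,\qquad 2w+6\le\mu^2+\mu. \tag{5.7}$$

Normalize $h=1$, so that $1\le y_1\le2$, and put $\hat y_l=y_l\tau^{-l}$. Let $p$ be the first index with $y_p>\mu$. By (5.7), $2\le p\le w$ and $\mu<y_p\le\mu+1$. For $l\le w$,
$$\frac{\hat y_{l+1}}{\hat y_l}=\frac{1+1/y_l}{1+1/\mu}.$$
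So $\hat y_1,\dots,\hat y_{w+1}$ is nondecreasing up to index $p$ and decreasing afterwards.

Let $B=\max\{\hat y_{p-1},\hat y_{p+1}\}$. We claim that $\hat y_l\le B$ for every $l\ne p$. This is clear for $l\le w+1$. For $l>w$, (5.6) expresses the next value as the convex combination
$$\hat y_{l+1}=\tau^{-1}\hat y_l+\tau^{-w-1}\hat y_{l-w}.$$
The claim follows by induction once we check the single index $w+1+p$. There (5.6) gives
$$y_{w+1+p}=y_{w+1}+y_1+\dots+y_p\le w+2+\tfrac12y_p(y_p+1).$$
On $[\mu,\mu+1]$, the concave function $(y+1)(\mu-y/2)$ is at least $(\mu^2+\mu-2)/2$. By (5.7), this is at least $w+2$. Hence
$$y_{w+1+p}\le\mu(y_p+1)=\tau^wy_{p+1},$$
which says that $\hat y_{w+1+p}\le\hat y_{p+1}\le B$.

Finally, choose $m'\in\{p-1,p\}$ such that $\hat y_{m'},\hat y_{m'+1}\ge B$. Then $\hat y_m\le\hat y_{m'}$ and $\hat y_{m+1}\le\hat y_{m'+1}$, which is the assertion. □

We can now prove the main result.

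**Theorem 5.1.** *Let $c>0$. If $r\ge6$, then*
$$\Gamma_{\mathcal M}=\max\{\gamma(c),\sigma_r\}.$$
*If $r\ge7$, then*
$$\max\{\gamma(c),\sigma_r\}\le\Gamma_{\mathcal C}\le\max\{\gamma(c),\sigma_{r-1}\}.$$
*On both classes, Algorithm 2.1 with $\alpha=\alpha(c)$ has efficiency $\gamma(c)$, and Algorithm 2.2 has efficiency $\sigma_r$.*

**Proof.** The first $N$ iterations of Algorithm 2.1 cost $N(\alpha+c)+O(1)$, and those of Algorithm 2.2 cost $N+O(1)$. The last assertion therefore follows from Theorems 3.1 and 3.2 and Lemma 5.1.

For the upper bounds, take any method and the problem of Theorem 4.1. The number $b_t$ does not depend on the type of call $t$, so we may regard that call as a Hessian call that ends round $N_t+1$.

Apply Lemma 5.3 to each round with more than $w$ gradient calls. The maps $W_m$ are linear with nonnegative coefficients, so the inequalities can be composed. If $M'\le M_t$ is the total length of the shortened rounds, Lemma 5.2 gives
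$$b_t\le4e^{\sigma_w(M_t-M')}e^{\gamma(c)(M'+c(N_t+1))}.$$
By Theorem 4.1,
$$\log\log\frac1{\mathrm{dist}(\zeta_t,X)}\le\max\{\gamma(c),\sigma_w\}\,(M_t+cN_t)+O(\log t) \tag{5.8}$$
whenever the left side is defined. Since $M_t+N_t=t-1$, the error term is negligible. □

### 5.3. The break-even price and the optimal schedule

Recall that $c_r=\gamma^{-1}(\sigma_r)$.

**Theorem 5.2.** *Let $r\ge7$.*

(i) *On $\mathcal M$, Algorithm 2.1 with $\alpha=\alpha(c)$ is optimal for $c\le c_r$, and Algorithm 2.2 is optimal for $c\ge c_r$.*

(ii) *On $\mathcal C$, Algorithm 2.1 with $\alpha=\alpha(c)$ is optimal for $c\le c_{r-1}$. For $c\ge c_{r-1}$ we have $\sigma_r\le\Gamma_{\mathcal C}<\frac r{r-1}\sigma_r$.*

(iii) *The break-even price satisfies*
$$r-\frac1{\sigma_r}\le c_r\le r-\frac1{\sigma_r}+3 .$$
*As $r\to\infty$, both $1/\sigma_r$ and $\alpha(c_r)$ are asymptotic to $r/\log r$.*

**Proof.** The sequence $\sigma_r$ decreases, so $r\sigma_r=-\log(e^{\sigma_r}-1)$ increases. Thus $\sigma_{r-1}<\frac r{r-1}\sigma_r$. Statements (i) and (ii) now follow from Theorem 5.1.

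Write $\sigma=\sigma_r$. From $\sigma\le e^\sigma-1\le\sigma e^\sigma$ we get
$$r\sigma\le\log(1/\sigma)\le(r+1)\sigma, \tag{5.9}$$
and hence $\sigma\sim(\log r)/r$. In (5.5), use $\alpha=\lfloor1/\sigma\rfloor$ for a lower bound and $\Lambda(\alpha)\le\log(\alpha+2)$ for an upper bound. This gives
$$\log(1/\sigma)-1\le\sigma c_r\le\log(1/\sigma)-1+2\sigma .$$
Together with (5.9), this proves the bounds on $c_r$.

The same estimates show that $y=\sigma(\alpha(c_r)+2)$ satisfies $\log y-y+1\ge-2\sigma$. Therefore $y\to1$. □

For example, $70<c_{100}<74$, however large $n$ may be.

**Theorem 5.3.** (i) *The function $\alpha(c)$ takes every value greater than 1. It takes each rational value greater than 1 on an interval of positive length, and it is rational for almost every $c$.*

(ii) *Let $r\ge7$ and $c<c_{r-1}$. For every optimal method on $\mathcal C$ there is a problem on which $M_t/N_t\to\alpha(c)$.*

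(iii) *For every $r\ge7$ there are uncountably many $c<c_{r-1}$ with the following property: no method whose pattern of gradient and Hessian calls is always eventually periodic is optimal on $\mathcal C$.*

**Proof.** (i) By (5.5), $\alpha(c)=\alpha>1$ if and only if $\gamma(c)$ is a supergradient of $\Lambda$ at $\alpha$. All these supergradients lie in $(0,\log2)$, because $\Lambda$ is strictly concave and unbounded, $\Lambda(1)=\log2$, and $\Lambda(\alpha)\le\alpha\log2$. The map (5.5) is locally Lipschitz, so it sends null sets to null sets. Now apply Lemma 5.1(i) and (iii).

(ii) Take the problem of Theorem 4.1 with $\delta$ small enough. Its construction does not involve the price. So (5.8) holds on this one run with any $c'<c_{r-1}$ in place of $c$.

Let $\beta\in[0,\infty]$ be a limit point of $M_t/N_t$. If $\beta=\infty$, optimality would give $\gamma(c')\ge\gamma(c)$ for some $c'>c$, which is false. So $\beta$ is finite, and optimality and (1.5) give
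$$\gamma(c')\,\frac{\beta+c'}{\beta+c}\ \ge\ \gamma(c)\ \ge\ \gamma(c')\,\frac{\alpha(c')+c'}{\alpha(c')+c}.$$
Hence $(c'-c)(\alpha(c')-\beta)\ge0$. Letting $c'$ tend to $c$ from both sides yields $\beta=\alpha(c)$.

(iii) Every supergradient of $\Lambda$ on $(1,2)$ is at least $\Lambda(3)-\Lambda(2)>0.28$. On the other hand, $\sigma_{r-1}\le\sigma_6<\log(1+1/3.9)<0.23$. So each irrational number in $(1,2)$ equals $\alpha(c)$ for some $c<c_{r-1}$. For an eventually periodic pattern, the limit of $M_t/N_t$ is rational or infinite. Now apply (ii). □
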